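\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\begin{document}
\title{\bfseries On the Optimal Asymptotic Rate of Continuous Deterministic Methods for Quasi-Strongly Monotone Inclusion Problems, and a Faster Randomized Method}
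\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the inclusion $0\in(A+B)(x)$ can be solved per evaluation of $B$, where $A$ is maximally monotone and $B$ is $L$-Lipschitz and $\mu$-strongly monotone with respect to the solution. We consider the regime $\mu/L\to0$ and spaces of large or infinite dimension. Our main result is that no deterministic algorithm whose queries depend continuously on the previous answers can guarantee an error of order $\exp(-hN\mu/L)$ after $N$ evaluations with $h>2\varphi^{-5/2}=0.60056\ldots$, where $\varphi$ is the golden ratio. The algorithm may be nonlinear, adaptive and time-varying, and may have unlimited memory. A relaxed forward--reflected--backward method shows that the constant is sharp. We also prove that randomization breaks this barrier: an occasional extra reflection, taken at the midpoint of the last step, gives $h=0.601$. Finally, for deterministic algorithms that need not be continuous, we obtain the bound $h\le2/3$. The upper bounds cover all strongly monotone Lipschitz operators, whereas the operators in the lower bounds are only required to be monotone with respect to the solution.
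\end{abstract}

\section{Introduction}
Let $A:\HH\rightrightarrows\HH$ be a maximally monotone operator on a real Hilbert space $\HH$, and let $B:\HH\to\HH$ be $L$-Lipschitz. We are interested in the inclusion problem
\begin{equation}\label{main}
0\in(A+B)(x).
\end{equation}
We assume that \eqref{main} has a solution $x^*$ and that, for some $\mu\in(0,L)$,
\begin{equation}\label{qsm}
\ip{Bx-Bx^*}{x-x^*}\ge\mu\|x-x^*\|^2\qquad\forall x\in\HH .
\end{equation}
This condition is known as \emph{quasi-strong monotonicity} \cite{Loizou}, and it holds whenever $B$ is $\mu$-strongly monotone. A classical method for \eqref{main} is Tseng's \emph{forward--backward--forward} (FBF) method \cite{Tseng},
\[
y_k=J_{\lambda A}(x_k-\lambda Bx_k),\qquad x_{k+1}=y_k-\lambda(By_k-Bx_k),
\]
which evaluates $B$ twice per iteration and allows $\lambda<1/L$. The \emph{forward--reflected--backward} (FRB) method of Malitsky and Tam \cite{MT},
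\[
x_{k+1}=J_{\lambda A}\bigl(x_k-\lambda Bx_k-\lambda(Bx_k-Bx_{k-1})\bigr),
\]
evaluates $B$ once but requires $\lambda<1/(2L)$, a bound that Shehu \cite{Shehu} proved to be tight. Thus halving the evaluations also halves the step-size; see \cite{Bohm}. The \emph{generalized} FRB (GFRB) method replaces $x_k$ by $(1-\alpha)x_k+\alpha x_{k-1}$ and adds a multiple of the second difference $Bx_k-2Bx_{k-1}+Bx_{k-2}$. Soe, Vetrivel and Yao \cite{SVY} equipped GFRB with an adaptive step-size and examined whether the additional reflection makes it faster than FRB. On the planar rotation, with $\alpha=0$, they found that it does not.

This leads to a general question: how much can be gained from further reflections, adaptive parameters, or any other use of the past? Let us say that a method has \emph{exponent} $h$ if, for all sufficiently small $\mu/L$, its error after $N$ evaluations of $B$ is at most a constant times $e^{-hN\mu/L}$ times the initial error. The example $A=0$, $B=\mu I$ shows that FBF, FRB and GFRB, in their standard step-size ranges, have exponent at most $1/2$.

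Two kinds of limits are known. The first kind uses affine operators. Following the spectral approach of Azizian et al.\ \cite{Azizian}, Shugart and Altschuler \cite{SA} proved that $h\le4/(3\sqrt3)\approx0.7698$ for methods that move in the span of the observed operator values. The second kind concerns restricted families of methods. Lessard and Seiler \cite{LS} and Zhang et al.\ \cite{ZBLG} bounded the rates that a given quadratic constraint can certify for linear time-invariant methods. Ou, Themelis and Latafat \cite[Example~2.1]{OTL} found the step-sizes for which FRB with a general reflection coefficient is stable on the rotation. Maximizing their threshold over that coefficient gives
\begin{equation}\label{hstar}
h_*:=2\varphi^{-5/2}=\max_{0\le u\le1}\frac{2u(1-u^2)}{1+u^2}=0.600566\ldots,\qquad \varphi:=\frac{1+\sqrt5}{2}.
\end{equation}
The number $\varphi^5=4/h_*^2$ also appears in \cite{Proofs}, as a limiting constant for a class of fixed-kernel second-order methods. These results do not exclude a faster method with time-varying or adaptive coefficients.

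The contributions of this paper are the following; see also Table~\ref{tab}.
\begin{itemize}
\item We prove that no deterministic algorithm whose queries are continuous functions of the previous answers has an exponent larger than $h_*$ under \eqref{qsm} (Theorem~\ref{thm:main}). We assume neither linearity, stationarity, bounded memory nor a span condition. A relaxed FRB method has every exponent below $h_*$ (Theorem~\ref{thm:upper}), so $h_*$ is the exact threshold for this class.
\item We show that randomization is strictly more powerful than this class. A variant of GFRB, in which the second difference is taken at the midpoint of the last step and only with a small probability, has exponent $0.601$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:sep}). The gain is numerically small; its interest lies in the separation.
\item For arbitrary deterministic algorithms, including linesearch methods and the switching rule of \cite{SVY}, we prove that $h\le2/3$ (Theorem~\ref{thm:all}). We do not know whether $h_*$ is the threshold here as well.
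\end{itemize}
The lower bounds need the dimension to be large in terms of $N$. Their operators satisfy \eqref{qsm}, but we do not claim that they are monotone between arbitrary pairs of points.

\begin{table}[ht]
\centering
\caption{Supremum of the attainable exponents under \eqref{qsm}.}\label{tab}
\begin{tabular}{ll}
\toprule
Methods & Exponent\\
\midrule
FBF, FRB, GFRB in their standard step-size ranges & at most $1/2$\\
All continuous deterministic algorithms & exactly $h_*=0.600566\ldots$\\
All deterministic algorithms & between $h_*$ and $2/3$\\
Randomized algorithms & at least $0.601$\\
\bottomrule
\end{tabular}
\end{table}

The main proof has three parts. A fixed-point argument reduces continuous algorithms to methods with prescribed coefficients. Duality over Gram matrices, as in performance estimation \cite{DT,THG}, turns a guarantee for such a method into a complex symmetric matrix. A sharp inequality for Gaussian elimination on these matrices (Theorem~\ref{thm:matrix}) then limits the guarantee.

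\section{Preliminaries}
We write $J_{\lambda A}:=(I+\lambda A)^{-1}$ for the resolvent of $A$, which is single-valued and nonexpansive, and $t_+:=\max\{t,0\}$. The imaginary unit is $\ii$. For a Euclidean space $E$, we denote by $\zeta\cdot\zeta'$ the complex \emph{bilinear} extension of the inner product to $E+\ii E$. We recall two classical results.

\begin{lemma}[Sion \cite{Sion}]\label{lem:sion}
Let $\mathcal B$ and $\mathcal X$ be nonempty convex subsets of finite-dimensional spaces, with $\mathcal B$ compact. If $\Phi:\mathcal B\times\mathcal X\to\RR$ is continuous and convex--concave, then $\min_{\mathcal B}\sup_{\mathcal X}\Phi=\sup_{\mathcal X}\min_{\mathcal B}\Phi$.
\end{lemma}

\begin{lemma}[Kakutani \cite{Kakutani}]\label{lem:kak}
Let $\mathcal X\subset\RR^m$ be nonempty, compact and convex. If $T:\mathcal X\rightrightarrows\mathcal X$ has a closed graph and nonempty convex values, then $x\in T(x)$ for some $x\in\mathcal X$.
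\end{lemma}

The next two elementary lemmas will be used in Section~\ref{sec:lower}.

\begin{lemma}\label{lem:feas}
Let $\mathcal K$ be a closed convex cone and $\mathcal X$ a nonempty closed convex set, both finite-dimensional. Let $\Phi(Z,x)$ be continuous, linear in $Z\in\mathcal K$ and concave in $x\in\mathcal X$, and let $Z_0\in\mathcal K$ be such that $\{x:\Phi(Z_0,x)\ge-1\}$ is bounded. If $\sup_x\Phi(Z+\epsilon Z_0,x)\ge0$ for all $Z\in\mathcal K$ and $\epsilon>0$, then some $x\in\mathcal X$ satisfies $\Phi(Z,x)\ge0$ for all $Z\in\mathcal K$.
\end{lemma}
\begin{proof}
Let $\mathcal B=\{Z\in\mathcal K:\|Z\|\le\|Z_0\|+1\}$. By Lemma~\ref{lem:sion}, there is $x_\epsilon$ with $\Phi(Z+\epsilon Z_0,x_\epsilon)\ge-\epsilon$ for all $Z\in\mathcal B$. Taking $Z=Z_0$ shows that $(x_\epsilon)$ is bounded. Any cluster point as $\epsilon\to0$ has the required property.
\end{proof}

\begin{lemma}\label{lem:select}
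Let $\mathcal X\subset\RR^m$ be compact, let $a_1,\dots,a_r:\mathcal X\to\HH$ be continuous, and let $\HH_0\subset\HH$ be a subspace of dimension at least $r+3^m$. For every $\epsilon>0$, there is a continuous map $e:\mathcal X\to\HH_0$ with $\|e\|=1$ and $|\ip{e}{a_j}|\le\epsilon$ for all $j$. If $a_1,\dots,a_l$ are everywhere orthonormal and lie in $\HH_0$, then $e$ can be taken orthogonal to them.
\end{lemma}
\begin{proof}
Cover $\mathcal X$ by open cubes of side $2\eta$ with centers in $\eta\mathbb Z^m$. Each cube meets fewer than $3^m$ others. For each cube $Q$ in turn, choose a unit vector $e_Q\in\HH_0$ orthogonal to the values of all $a_j$ at one point of $Q\cap\mathcal X$, and to the vectors already chosen for the cubes that meet $Q$. If $(\psi_Q)$ is a subordinate partition of unity, then $e=\sum_Q\sqrt{\psi_Q}\,e_Q$ has norm one, and $\ip{e}{a_j}\to0$ uniformly as $\eta\to0$. One Gram--Schmidt step gives the last claim.
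\end{proof}

\section{GFRB with a randomized midpoint reflection}\label{sec:upper}
In this section, we analyze one scheme that yields both the deterministic and the randomized upper bound.

\begin{algorithm}[ht]
\caption{Relaxed GFRB with a randomized midpoint reflection to solve \eqref{main}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize:} Choose $x_{-1}=x_0\in\HH$, $\lambda,\beta>0$, $\alpha,\delta\ge0$ and $p\in[0,1)$.
\For{$k=0,1,2,\dots$}
\State \textbf{Midpoint reflection:} With probability $1-p$, independently of the past, set $r_k=0$. Otherwise, set
\[
r_k=\delta\lambda\Bigl(B\bigl(\tfrac{x_k+x_{k-1}}2\bigr)-\tfrac12Bx_k-\tfrac12Bx_{k-1}\Bigr).
\]
\State \textbf{Compute:}
\[
\begin{aligned}
s_k&=(1-\alpha)x_k+\alpha x_{k-1}-\lambda Bx_k-\beta\lambda(Bx_k-Bx_{k-1}),\\
y_k&=J_{\lambda A}(s_k-r_k),\\
x_{k+1}&=x_k+\tfrac1{\alpha+\beta}\,(2y_k-s_k-x_k-\lambda Bx_k).
\end{aligned}
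\]
\EndFor
\end{algorithmic}
\end{algorithm}

An iteration uses one resolvent and, on average, $1+p$ evaluations of $B$. We consider two choices of the parameters:
\begin{enumerate}
\item[(D)] $\alpha=\delta=p=0$, $\beta=\varphi$, and a fixed value $\lambda L\in(0,\varphi^{-3/2})$;
\item[(R)] $\alpha=\frac1{160}$, $\beta=\frac85$, $\delta=65$, $p=\frac1{2000}$, and $\lambda L=0.4849$.
\end{enumerate}
Set $\theta:=2\alpha(1+\beta)$, $\tau:=\beta+2\alpha-1$ and $\varepsilon:=\beta\bigl(\tau-(1+\beta)\lambda^2L^2\bigr)$. For (D) we have $\theta=0<\varepsilon$. For (R) we have $\theta=0.0325$ and $\varepsilon>0.0018$. Hence, in both cases,
\begin{equation}\label{par}
\theta=p\delta\le\tfrac12,\qquad\beta(1+\beta)-\theta\delta\ge2,\qquad\varepsilon':=\varepsilon-\tfrac32\theta^2>0,\qquad\lambda L\le\tfrac12 .
\end{equation}
We use the notation
\[
X_k=x_k-x^*,\qquad U_k=\lambda(Bx_k-Bx^*),\qquad P_k=y_k-x^*,\qquad S_k=s_k-x^*+\lambda Bx^*,
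\]
and $T_k=2P_k-S_k$. We also write $\Delta X_k=X_k-X_{k-1}$ and $\bar X_k=\frac12(X_k+X_{k-1})$, and likewise for $U$. By \eqref{qsm}, $G_k:=\ip{X_k}{U_k}-\lambda\mu\|X_k\|^2\ge0$. Let $\EE_k$ denote the expectation over the random choice at iteration $k$, given the past.

\begin{lemma}\label{lem:descent}
Let the parameters of Algorithm~\ref{alg} be given by {\rm(D)} or {\rm(R)}. Then, for all $k\ge1$,
\begin{equation}\label{descent}
\EE_kV_k\le V_{k-1}-4\lambda\mu\|\bar X_k\|^2-G_{k-1}-\varepsilon'\|\Delta X_k\|^2,
\end{equation}
where $V_k:=\|T_k\|^2+K_k-\frac34\theta^2\|\Delta X_{k+1}\|^2$ and
\[
K_k:=\tau\|X_k\|^2+2\beta\ip{X_k}{U_k}-(1+\beta)\|U_k\|^2 .
\]
\end{lemma}
\begin{proof}
We omit the index $k$ from averages and differences. The updates give
\begin{align*}
T_{k-1}&=X_{k-1}+U_{k-1}+(\alpha+\beta)\Delta X=\bar X+\bar U+(\alpha+\beta-\tfrac12)\Delta X-\tfrac12\Delta U,\\
S_k&=\bar X-\bar U+(\tfrac12-\alpha)\Delta X-(\beta+\tfrac12)\Delta U .
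\end{align*}
Expanding the squares, we obtain
\begin{multline}\label{ident}
\|T_{k-1}\|^2+K_{k-1}-\|S_k\|^2-K_k\\
=4\ip{\bar X}{\bar U}+(1-\theta)\ip{\Delta X}{\Delta U}+\beta\tau\|\Delta X\|^2-\beta(1+\beta)\|\Delta U\|^2 .
\end{multline}
Let $W=\lambda\bigl(B(x^*+\bar X)-Bx^*\bigr)-\bar U$, so that $r_k$ is $0$ or $\delta W$. The first two terms on the right of \eqref{ident} add up to
\[
2(1-\theta)\bigl(\ip{X_k}{U_k}+\ip{X_{k-1}}{U_{k-1}}\bigr)+4\theta\ip{\bar X}{\bar U+W}-4\theta\ip{\bar X}{W}.
\]
By \eqref{qsm} at $x_k$, $x_{k-1}$ and their midpoint, this is at least $4\lambda\mu\|\bar X\|^2+G_{k-1}-4\theta\ip{\bar X}{W}$. Lipschitz continuity on the two halves of the step gives $\|\Delta U\pm2W\|\le\lambda L\|\Delta X\|$, and hence $\|\Delta U\|^2+4\|W\|^2\le\lambda^2L^2\|\Delta X\|^2$. The last two terms of \eqref{ident} therefore add up to at least $\varepsilon\|\Delta X\|^2+4\beta(1+\beta)\|W\|^2$.

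Since $A$ is monotone, $\ip{S_k-r_k-P_k}{P_k}\ge0$, that is, $\|T_k\|^2\le\|S_k\|^2-4\ip{r_k}{P_k}$. Let $P^0$ be the value of $P_k$ when $r_k=0$. The other value is within $\delta\|W\|$ of $P^0$, so
\[
\EE_k\|T_k\|^2\le\|S_k\|^2-4\theta\ip{P^0}{W}+4\theta\delta\|W\|^2 .
\]
Combining these estimates with \eqref{par}, we get
\begin{multline*}
\EE_k\|T_k\|^2+K_k\le\|T_{k-1}\|^2+K_{k-1}-4\lambda\mu\|\bar X\|^2-G_{k-1}-\varepsilon\|\Delta X\|^2\\
+4\theta\ip{\bar X-P^0}{W}-8\|W\|^2 .
\end{multline*}
The last line is at most $\frac12\theta^2\|P^0-\bar X\|^2$, which settles case (D). In case (R), the identity
\[
P_k-\bar X=\tfrac{1-\alpha}2\Delta X-\tfrac\beta2\Delta U+\tfrac{\alpha+\beta}2\Delta X_{k+1}
\]
gives $\|P_k-\bar X\|\le0.89\|\Delta X\|+0.81\|\Delta X_{k+1}\|$. By the Cauchy--Schwarz inequality,
\[
\|P^0-\bar X\|^2\le\frac{\EE_k\|P_k-\bar X\|^2}{1-p}\le\frac32\bigl(\|\Delta X\|^2+\EE_k\|\Delta X_{k+1}\|^2\bigr),
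\]
and \eqref{descent} follows.
\end{proof}

\begin{theorem}\label{thm:upper}
Let the parameters be given by {\rm(D)} or {\rm(R)}, and let $0<h<2\lambda L/(\beta+2\alpha)$. There are $q_0,C>0$, depending only on this choice and on $h$, with the following property. If $A$ is maximally monotone, $B$ is $L$-Lipschitz, \eqref{qsm} holds and $\mu/L\le q_0$, then
\[
\EE\|x_k-x^*\|^2\le Ce^{-2hk\mu/L}\|x_0-x^*\|^2\qquad\forall k\ge0 .
\]
In particular, every $h<h_*$ is allowed in {\rm(D)} for a suitable $\lambda$, and $h=0.6014$ is allowed in {\rm(R)}.
\end{theorem}
\begin{proof}
Let $q=\mu/L$. We have $K_k\ge\frac\varepsilon2\|X_k\|^2+2\beta\ip{X_k}{U_k}$. Since $(\alpha+\beta)\Delta X_{k+1}=T_k-X_k-U_k$ and $\beta\ge\frac85$, we also have
\[
\|\Delta X_{k+1}\|^2\le\|T_k\|^2+\|X_k\|^2+2\ip{X_k}{U_k}.
\]
Thus $V_k\ge\frac{\varepsilon'}2\|X_k\|^2$. Moreover, $r_0=0$ gives $\|T_0\|\le\|X_0-U_0\|$, so $V_0\le C\|X_0\|^2$. Expanding $\|T_{k-1}\|^2$ and using Young's inequality, we obtain
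\begin{align*}
V_{k-1}&\le(\beta+2\alpha+6\lambda\mu)\|X_{k-1}\|^2+6G_{k-1}+C\bigl(\|X_{k-1}\|+\|\Delta X_k\|\bigr)\|\Delta X_k\|\\
&\le(\beta+2\alpha+C'\sqrt q)\|\bar X_k\|^2+6G_{k-1}+C'q^{-1/2}\|\Delta X_k\|^2 .
\end{align*}
For small $q$, it follows that $2hqV_{k-1}$ is at most the amount subtracted in \eqref{descent}. Hence $\EE V_k\le(1-2hq)^kV_0$. Finally, $2\lambda L/(\beta+2\alpha)$ tends to $h_*$ as $\lambda L\uparrow\varphi^{-3/2}$ in (D), and it equals $0.60142\ldots$ in (R).
\end{proof}

\section{An Inequality for Gaussian Elimination}\label{sec:matrix}
This section contains the core of the lower bound. Its notation is independent of Section~\ref{sec:upper}. For symmetric weights $f=(f_{ll'})_{l\ne l'}$ and $v\in\RR^m$, let $\Lambda_f(v)=\sum_{l<l'}f_{ll'}(v_l-v_{l'})^2$. We denote by $\mathcal C_m$ the set of complex symmetric $m\times m$ matrices $Z$ for which there are weights $f$ with
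\begin{equation}\label{cone}
|Z_{ll'}|\le f_{ll'}\quad(l\ne l'),\qquad v^\top(\Re Z)v\ge\Lambda_f(v)\quad\forall v\in\RR^m .
\end{equation}
This is a convex cone, and it is closed because $f_{ll'}\le\Re Z_{ll}$. We call $Z$ \emph{strict} if $f$ can be chosen so that the second inequality is strict for $v\ne0$.

Let $Z^m=Z$ be strict. We eliminate the indices $k=m,\dots,1$ in turn by setting, for $l,l'<k$,
\[
d_k=Z^k_{kk},\qquad g_{kl}=-Z^k_{kl},\qquad Z^{k-1}_{ll'}=Z^k_{ll'}-\frac{g_{kl}g_{kl'}}{d_k}.
\]
Then
\begin{equation}\label{square}
\zeta^\top Z^k\zeta=(\zeta_1,\dots,\zeta_{k-1})Z^{k-1}(\zeta_1,\dots,\zeta_{k-1})^\top+d_k\Bigl(\zeta_k-\frac1{d_k}\sum_{l<k}g_{kl}\zeta_l\Bigr)^2 .
\end{equation}
Let $c_k=d_k-\sum_{l<k}g_{kl}$ be the last row sum of $Z^k$, and let $Y_k$ be the sum of all entries of $Z^k$, with $Y_0=0$. By \eqref{square}, $Y_k-Y_{k-1}=c_k^2/d_k$. We define the \emph{gain} and the \emph{load} of step $k$ by
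\[
\gamma_k:=\Im\frac{c_k^2}{d_k},\qquad\Theta_k:=\Re Y_k+\frac{(\Im c_k)^2}{\Re d_k}.
\]
Our goal is to show that the average gain is asymptotically at most $h_*$ when the loads are at most one.

We update the weights along with the matrix. Let $f^m=f$. At step $k$, put
\[
f_{kl}=f^k_{kl},\qquad F_k=\sum_{l<k}f_{kl},\qquad\omega_k=\frac{F_k}{|d_k|},
\]
choose any $\rho_k\in[\omega_k,1]$, and set
\begin{equation}\label{weights}
f^{k-1}_{ll'}=f^k_{ll'}+\rho_k\frac{f_{kl}f_{kl'}}{F_k},\qquad\sigma_k=(1-\rho_k)(1-\omega_k).
\end{equation}
From now on, the initial weights are always written $f^m$. Terms with $F_k=0$ are omitted. For $\rho_k=1$, \eqref{weights} is the Kron reduction of an electrical network \cite{DB}. For $k<j$, we write $F_{jk}=\sum_{l<k}f_{jl}$.

\begin{lemma}\label{lem:elim}
For every $k$, the matrix $Z^k$ is a strict element of $\mathcal C_k$, we have $|d_k-c_k|\le F_k<\Re d_k$, and
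\begin{equation}\label{load}
\Re Y_k\ge E_k+\frac{(\Re c_k)^2}{\Re d_k-F_k},\qquad\text{where}\quad E_k:=\sum_{j>k}\sigma_jF_{jk}.
\end{equation}
\end{lemma}
\begin{proof}
We show by downward induction that $|Z^k_{ll'}|\le f^k_{ll'}$ for $l\neq l'$, and that
\begin{equation}\label{induct}
v^\top(\Re Z^k)v>\Lambda_{f^k}(v)+\sum_{j>k}\sigma_j\sum_{l\le k}f_{jl}v_l^2\qquad\forall v\in\RR^k\setminus\{0\}.
\end{equation}
Assume this for $k$. Then $|d_k-c_k|\le F_k<\Re d_k$, so the step is well defined. The bound on the entries passes to $k-1$, because $|g_{kl}g_{kl'}/d_k|\le\omega_kf_{kl}f_{kl'}/F_k$.

Let $v\in\RR^{k-1}\setminus\{0\}$ and $g=\sum_lg_{kl}v_l$. Let $\Omega(v)$ be the sum of the terms on the right of \eqref{induct} that do not involve $v_k$. Since $\Re(g^2/d_k)\le(\Re g)^2/\Re d_k$,
\[
v^\top(\Re Z^{k-1})v\ge\min_{t\in\RR}\,(v,t)^\top(\Re Z^k)(v,t)>\Omega(v)+\sum_{l<l'<k}\frac{f_{kl}f_{kl'}}{F_k}(v_l-v_{l'})^2 .
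\]
Since $|g^2/d_k|\le\omega_k\sum_lf_{kl}v_l^2$, applying \eqref{induct} to $(v,0)$ also gives
\[
v^\top(\Re Z^{k-1})v>\Omega(v)+(1-\omega_k)\sum_{l<k}f_{kl}v_l^2 .
\]
Averaging these two bounds with the weights $\rho_k$ and $1-\rho_k$ gives \eqref{induct} for $k-1$.

Finally, let $D$ be the matrix of the positive definite form
\[
v^\top(\Re Z^k)v-\Lambda_{f^k}(v)-\sum_{j>k}\sigma_j\sum_{l<k}f_{jl}v_l^2.
\]
Its entries add up to $\Re Y_k-E_k$, its last row sum is $\Re c_k$, and $D_{kk}=\Re d_k-F_k$. Thus \eqref{load} is the Cauchy--Schwarz inequality for $D$.
\end{proof}

The next lemma describes the steps whose gain can exceed $h_*$.

\begin{lemma}\label{lem:local}
Let $c,d\in\mathbb C$ and $F\in\RR$ satisfy $|d-c|\le F<\Re d$. Put $\omega=F/|d|$ and
\[
R=\Im\frac{c^2}{d}\bigg/\biggl(\frac{(\Re c)^2}{\Re d-F}+\frac{(\Im c)^2}{\Re d}\biggr).
\]
\begin{enumerate}[\rm(i)]
\item We have $R\le\sqrt{1-\omega^2}$.
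\item Suppose that $R>h_*$. Then $\frac1{10}<\omega<\frac57$ and $|c|\le\frac65|d|$. Moreover, with
\[
\chi=\arg c,\qquad s=\frac{\Im\bigl((c-d)e^{-\ii\chi}\bigr)}F,\qquad s_0=\max\Bigl\{\sin\chi,\frac56\Bigr\},
\]
we have $s_0<s\le1$, $1-s_0>\frac1{200}$, and
\begin{equation}\label{local}
\log\frac R{h_*}\le\frac{s-s_0}{10(1-s_0)} .
\end{equation}
\end{enumerate}
In particular, $R\le e^{1/10}h_*<\frac23$ in all cases.
\end{lemma}
\begin{proof}
\emph{Step 1: bounds in terms of $\omega$.} We may assume that $d=C+\ii S$ with $C^2+S^2=1$. For $\lambda>0$, the quadratic form
\[
\lambda\Bigl(\frac{(\Re c)^2}{C-\omega}+\frac{(\Im c)^2}{C}\Bigr)-\Im\frac{c^2}d
\]
has positive trace. Its determinant is nonnegative exactly when
\begin{equation}\label{det}
\lambda^2-\lambda S\omega-C(C-\omega)\ge0 .
\end{equation}
If $\lambda^2=1-\omega^2$, then
\[
\lambda S\omega\le\tfrac\omega2(\lambda^2+S^2)\le S^2+\omega(C-\omega)=\lambda^2-C(C-\omega),
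\]
which proves (i). If $\lambda=\frac35$ and $\omega=\frac57$, the left side of \eqref{det} is
\[
\psi(S)=S^2-\tfrac{16}{25}-\tfrac37S+\tfrac57\sqrt{1-S^2}.
\]
This function is convex where $C\ge\frac57$, and it satisfies $\psi(\frac{12}{37})>0.0018$, $-0.025<\psi'(\frac{12}{37})<0$ and $\psi'(\frac5{13})>0$. Its minimum therefore exceeds $0.0018-0.025(\frac5{13}-\frac{12}{37})>0$. As the form increases with $\omega$, we conclude that $R\le\frac35<h_*$ whenever $\omega\ge\frac57$.

\emph{Step 2: angular variables.} From now on, let $R>h_*$. The angles $\chi$ and $\vartheta=\arg(c/d)$ lie in $(-\frac\pi2,\frac\pi2)$. With $a=\cos\chi$, $b=\sin\chi$ and $w=F/\Re d$, a direct computation gives
\[
R=\frac{\sin2\chi+\sin2\vartheta}{2Q},\qquad Q=1+\frac{wa^2}{1-w},\qquad s\omega=\sin\vartheta .
\]
Hence $\sin2\chi>\frac15$ and $\sin2\vartheta>\frac15$. Thus both angles are positive and $a>\frac1{10}$, which gives $1-s_0>\frac1{200}$. Also $s\le1$ by definition, so $\omega\ge\sin\vartheta>\frac1{10}$. Put $t=a/b$, $v=\tan\vartheta$ and $J(u)=u/(1+u^2)$. Then
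\begin{equation}\label{angular}
R=\frac{J(t)+J(v)}{Q},\qquad sw=\frac v{a+bv}.
\end{equation}
We shall use the bound $J(v)\le0.06+0.72v$, which is equivalent to $(3v-1)^2(4v+3)\ge0$.

Since $s\le1$, \eqref{angular} gives $Q\ge1+av$. If $t>2$, then $J(t)<0.4$ and $a>0.89$, so
\[
R\le\frac{\min\{0.46+0.72v,\;0.9\}}{1+0.89v}<0.6 ,
\]
as one sees by treating $v\le0.6$ and $v\ge0.6$ separately. Therefore $t\le2$.

We now keep $\chi$ and $w$ fixed, and regard $v$ and $R=R(s)$ as the functions of $s\in(0,1]$ defined by \eqref{angular}.

\emph{Step 3: $R(s)\le h_*$ for $s\le s_0$.}In this range, $\frac w{1-w}\ge\frac v{s_0(a+bv)-v}$, and the denominator is positive.

Suppose first that $s_0=b$. Then $u:=\sqrt{tv}<1$ and $Q\ge1/(1-u^2)$, so
\[
R\le\frac{(t+v)(1+u^2)(1-u^2)}{(t+v)^2+(1-u^2)^2}.
\]
If $2u\ge1-u^2$, the right side decreases in $t+v\ge2u$, and $R\le h_*$ by \eqref{hstar}. Otherwise $u^2<0.18$, and $R\le(1+u^2)/2<0.6$.

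Suppose next that $b<\frac56$. Let $a_0=\sqrt{11}/6$, $t_0=\sqrt{11}/5=0.6633\ldots$ and $\eta=\frac65(a-a_0)>0$. From $\frac56b+a_0a\le1$, we get $s_0(a+bv)-v\le\frac56a(1-t_0v)$. Hence $t_0v<1$ and $Q\ge(1+\eta v)/(1-t_0v)$. By concavity, $J(t)=a\sqrt{1-a^2}\le0.27+0.35a$. Consequently,
\[
R\le\bigl(\min\{0.27+0.35a,\;0.5\}+0.06+0.72v\bigr)\frac{1-0.66v}{1+\eta v}.
\]
For $\eta\le\frac18$, we use the first entry of the minimum. The resulting bound is linear-fractional in $\eta$, and this entry is below $0.464$ at $\eta=0$ and below $0.5$ at $\eta=\frac18$. For $\eta\ge\frac18$, we use the second entry. Thus $R\le0.6$ follows from
\[
(0.524+0.72v)(1-0.66v)\le0.6,\qquad(0.56+0.72v)(1-0.66v)\le0.6\bigl(1+\tfrac v8\bigr).
\]
Both inequalities hold, because the corresponding quadratics have negative discriminants.

It follows that the actual value of $s$ exceeds $s_0$, so $\omega<\frac65\sin\vartheta$. Since $|1-c/d|\le\omega$,
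\[
|c/d|\le\cos\vartheta+\sqrt{\omega^2-\sin^2\vartheta}\le\cos\vartheta+t_0\sin\vartheta\le\tfrac65 .
\]

\emph{Step 4: growth in $s$.} By \eqref{angular}, $d\log v/d\log s=1+v/t$, and hence
\[
\frac{d\log R}{d\log s}=\mathcal E(t,v):=\frac{(1+t^2)\,v(1-v^2)}{t(1+tv)(1+v^2)} .
\]
We claim that $\mathcal E\le s_0/(10(1-s_0))$. If $t_0\le t\le2$, then $s_0=\frac56$, and the claim reads
\[
t(1+v^2)+t^2v(3v^2-1)-2v(1-v^2)\ge0 .
\]
The left side is concave or increasing in $t$, so it suffices to check $t=t_0$ and $t=2$. Using $v^3\ge0.86v^2-0.43^2v$, the two values are at least
\[
0.6633-3.054v+3.518v^2\qquad\text{and}\qquad2-8.6v+14v^2,
\]
and both quadratics have negative discriminants. If $t\le t_0$, then $s_0=b$, and
\[
\frac{1-s_0}{s_0}\,\mathcal E(t,v)=\frac t{1+tv}\cdot\frac{1+t^2}{1+\sqrt{1+t^2}}\cdot\frac{v(1-v^2)}{1+v^2}.
\]
This is nonpositive or increasing in $t$, so the claim follows from the case $t=t_0$. Integrating from $s_0$ to $s$, and using Step~3 and $\log(s/s_0)\le(s-s_0)/s_0$, we obtain \eqref{local}.
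\end{proof}

A single step may have a gain larger than $h_*$. We now show that, up to a boundary term, this excess is paid for by earlier pivots with $\omega_j>\frac56$, whose own gain is small.

\begin{theorem}\label{thm:matrix}
Let $Z\in\mathcal C_m$ be strict, let $1\le n\le m$, and let $\mathcal I=\{m-n+1,\dots,m\}$. If $\Theta_k\le1$ for all $k\in\mathcal I$, then
\[
\sum_{k\in\mathcal I}\gamma_k\le h_*n+64\sqrt n .
\]
\end{theorem}
\begin{proof}
Take $\rho_k=\min\{1,\frac65\omega_k\}$ in \eqref{weights}, and put
\[
\nu_j=(6\omega_j-5)_+,\qquad\mathcal G=\{k\in\mathcal I:\gamma_k>h_*\},\qquad\mathcal F=\{j\in\mathcal I:\nu_j>0\}.
\]
Let $R_k$ be the ratio of Lemma~\ref{lem:local} for $(c_k,d_k,F_k)$. By \eqref{load}, its denominator is at most $1-E_k$ for $k\in\mathcal I$.

\emph{Step 1: the steps in $\mathcal F$ and $\mathcal G$.} For $j\in\mathcal F$, we have $1-\omega_j^2\le(1-\nu_j)/3$. Thus Lemma~\ref{lem:local}(i) gives
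\begin{equation}\label{slack}
\gamma_j\le h_*\sqrt{1-\nu_j}\qquad(j\in\mathcal F),
\end{equation}
and $\mathcal F$ and $\mathcal G$ are disjoint. For $k\in\mathcal G$, we have $R_k>h_*$, so Lemma~\ref{lem:local}(ii) applies. It gives $\frac35<\gamma_k\le\frac{36}{25}|d_k|$, that is, $|d_k|>\frac5{12}$. The log-concave function $\omega(1-\omega)(1-\frac65\omega)$ is at least $\frac{10}{343}$ on $[\frac1{10},\frac57]$. Therefore
\begin{equation}\label{goodF}
F_k>\tfrac1{24},\qquad\sigma_kF_k>0.012\qquad(k\in\mathcal G).
\end{equation}
Moreover, $u_k:=\log(\gamma_k/h_*)$ satisfies
\begin{equation}\label{uk}
0<u_k\le\log(R_k/h_*)-E_k\le\tfrac1{10},\qquad\gamma_k/h_*-1\le1.052\,u_k\qquad(k\in\mathcal G).
\end{equation}

\emph{Step 2: the source of the excess.} Fix $k\in\mathcal G$, let $s,s_0$ be as in Lemma~\ref{lem:local}, and put $M_{jk}=f_{jk}F_{jk}/F_j$. Unrolling the recursions, we have
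\[
d_k-c_k=-\sum_{l<k}Z_{kl}+\sum_{j>k}\sum_{l<k}\frac{g_{jk}g_{jl}}{d_j},\qquad F_k=\sum_{l<k}f^m_{kl}+\sum_{j>k}\rho_jM_{jk}.
\]
Hence, with $\epsilon_k:=F_k^{-1}\sum_{l<k}|Z_{kl}+f^m_{kl}|$,
\[
sF_k\le s_0\sum_{l<k}f^m_{kl}+\epsilon_kF_k+\sum_{j>k}\omega_jM_{jk}.
\]
Since $s_0\ge\frac56$, we have $\omega_j\le\rho_js_0+\nu_j(1-s_0)$. Thus \eqref{local} and \eqref{uk} give
\begin{equation}\label{excess}
u_k\le20\epsilon_k+\sum_{j\in\mathcal F,\;j>k}\frac{\nu_j}{10}\,\frac{M_{jk}}{F_k}-E_k .
\end{equation}

To bound the first term, let $\eta_{kl}=f^m_{kl}+\Re Z_{kl}\ge0$. These are the off-diagonal entries of the positive definite matrix $\Re Z-\Lambda_{f^m}$, whose entries add up to $\Re Y_m\le1$. So $\sum_k\sum_{l<k}\eta_{kl}\le\frac12$. Also, $|Z_{kl}+f^m_{kl}|^2\le2f^m_{kl}\eta_{kl}$. By the Cauchy--Schwarz inequality and \eqref{goodF}, we get $\epsilon_k^2\le48\sum_{l<k}\eta_{kl}$, and therefore $\sum_{k\in\mathcal G}\epsilon_k\le5\sqrt n$.

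\emph{Step 3: the cost of long connections.} Let $r(l,k)$ be the number of elements of $\mathcal G$ strictly between $l$ and $k$. By the definition of $E_k$ and \eqref{goodF},
\[
\sum_{k\in\mathcal G}E_k\ge\sum_{k\in\mathcal G}\sigma_k\sum_{l<k}r(l,k)f_{kl}\ge0.012\sum_{k\in\mathcal G}\sum_{l<k}r(l,k)\frac{f_{kl}}{F_k}.
\]
Since $\rho_j=1$ on $\mathcal F$, we have $f_{kl}\ge\sum_{j\in\mathcal F,\,j>k}f_{jk}f_{jl}/F_j$. Summing \eqref{excess} now yields
\begin{equation}\label{sumu}
\sum_{k\in\mathcal G}u_k\le100\sqrt n+\sum_{j\in\mathcal F}B_j,\qquad B_j:=\sum_{k\in\mathcal G,\;k<j}\ \sum_{l<k}\frac{f_{jk}f_{jl}}{F_jF_k}\Bigl(\frac{\nu_j}{10}-0.012\,r(l,k)\Bigr)_+ .
\end{equation}

\emph{Step 4: a conductance estimate.} We use Rayleigh's monotonicity argument \cite{DS}. Let $\bar f^k$ and $\bar F_k$ be obtained from $f^m$ by \eqref{weights} with all $\rho_k=1$. Then
\[
\Lambda_{\bar f^{k-1}}(v)=\min_t\Lambda_{\bar f^k}(v,t),\qquad\Lambda_{f^{k-1}}(v)\le\min_t\Lambda_{f^k}(v,t),
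\]
so $\Lambda_{\bar f^j}\ge\Lambda_{f^j}$ for all $j$. For $k<j$, the number $\bar F_k$ is the minimum of $\Lambda_{\bar f^j}(v)$ subject to $v_k=1$ and $v_l=0$ for $l<k$. If $f_{jk}F_{jk}>0$, it follows that
\[
\bar F_k\ge\min_t\bigl(f_{jk}(1-t)^2+F_{jk}t^2\bigr)=\Bigl(\frac1{f_{jk}}+\frac1{F_{jk}}\Bigr)^{-1}.
\]
Let $k\in\mathcal G$. Lemma~\ref{lem:elim} holds for $\bar f$ as well, so Lemma~\ref{lem:local}(ii) applies to $(c_k,d_k,\bar F_k)$. The inequality $s>\frac56$ for this triple gives $\frac56\bar F_k<|d_k-c_k|\le F_k$. Hence
\[
\frac1{F_k}\le\frac65\Bigl(\frac1{f_{jk}}+\frac1{F_{jk}}\Bigr).
\]
We insert this into $B_j$. For fixed $l$, the integers $r(l,k)$ with $k\in\mathcal G$ and $k>l$ are distinct. Therefore
\[
B_j\le\frac65\biggl[\sum_{l<j}\frac{f_{jl}}{F_j}\sum_{r\ge0}\Bigl(\frac{\nu_j}{10}-0.012\,r\Bigr)_++\frac{\nu_j}{10}\sum_{k<j}\frac{f_{jk}}{F_j}\biggr]\le\frac65\Bigl(\frac{\nu_j}5+\frac{5\nu_j^2}{12}\Bigr).
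\]

\emph{Step 5: balance.} Put $z=\sqrt{1-\nu_j}$. Since $z^3\ge z^2-z/4$,
\[
(1+2\nu_j)(1+z)=3+3z-2z^2-2z^3\le3+\tfrac72z-4z^2<3.8 .
\]
Together with \eqref{slack}, this gives
\[
1.052\,B_j\le0.26\,\nu_j(1+2\nu_j)\le\frac{\nu_j}{1+z}=1-z\le1-\frac{\gamma_j}{h_*}.
\]
By \eqref{uk} and \eqref{sumu}, $\sum_{k\in\mathcal G\cup\mathcal F}(\gamma_k/h_*-1)\le105.2\sqrt n$. The remaining steps have $\gamma_k\le h_*$, and $105.2\,h_*<64$. This completes the proof.
\end{proof}

\section{Lower Bounds on the Rate of Convergence}\label{sec:lower}
In this section, we take $A=0$. Every resolvent is then the identity, so the bounds apply to splitting methods with any number of resolvent calls. A \emph{deterministic algorithm} with $N$ evaluations consists of a point $x_1\in\HH$ and maps $\Phi_k:\HH^{k-1}\to\HH$, which may depend on $\mu$, $L$ and $N$. It computes
\[
x_k=\Phi_k(Bx_1,\dots,Bx_{k-1}),\qquad2\le k\le N+1,
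\]
and returns $x_{N+1}$. We call it \emph{continuous} if all $\Phi_k$ are continuous.

\begin{theorem}\label{thm:main}
For every $h>h_*$, there is $q_0>0$ with the following property. Let $0<\mu/L\le q_0$, $N\ge1$ and $\dim\HH\ge3^{N^2}+3N+2$. For every continuous deterministic algorithm with $N$ evaluations, there is an $L$-Lipschitz operator $B$, with a zero $x^*\ne x_1$ satisfying \eqref{qsm}, such that
\[
\|x_{N+1}-x^*\|\ge\tfrac12e^{-hN\mu/L}\|x_1-x^*\| .
\]
\end{theorem}

After translating the space and rescaling $B$, we assume in the proofs that $x_1=0$ and $L=1+\mu$, with $\mu\le\frac12$. We write $\kappa=1+\ii\mu$. Our operators have the form
\begin{equation}\label{hard}
Bx=\mu(x-z)+C(\Pi x-z),
\end{equation}
where $\Pi$ is the orthogonal projection onto a finite-dimensional subspace $E$, $z\in E$ is a unit vector, and $C:E\to E$ is $1$-Lipschitz with $C0=0$ and $\ip{Cw}{w}=0$ for all $w$. Such an operator is $L$-Lipschitz and satisfies \eqref{qsm} with $x^*=z$.

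\subsection{Interpolation and prescribed coefficients}
Pairwise inequalities need not guarantee that an operator with two prescribed properties can be extended; see \cite{Ryu}. We therefore impose a stronger condition. For $\zeta_j=w_j-\ii u_j\in E+\ii E$, let
\[
\mathcal Q_Z(\zeta)=\Re\sum_{j,l}Z_{jl}\,\zeta_j\cdot\zeta_l .
\]
We call $(w_j,u_j)_{j\le m}$ \emph{admissible} if $\mathcal Q_Z(\zeta)\ge0$ for all $Z\in\mathcal C_m$.

\begin{lemma}\label{lem:test}
Let $Z\in\mathcal C_m$ be strict, and let $1\le k\le m$.
\begin{enumerate}[\rm(i)]
\item Given $\zeta_1,\dots,\zeta_{k-1}$ and $w_k$, there is $u_k$ with $\mathcal Q_{Z^k}(\zeta_1,\dots,\zeta_k)\ge\mathcal Q_{Z^{k-1}}(\zeta_1,\dots,\zeta_{k-1})$.
\item We have $\max_{t\in\RR}\mathcal Q_{Z^k}(\kappa,\dots,\kappa,\kappa+\ii t)\ge(1-\mu)\Theta_k-2\mu\Im Y_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), choose $u_k$ so that the last bracket in \eqref{square} is real. For (ii), the maximum equals
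\[
(1-\mu^2)\Re Y_k-2\mu\Im Y_k+\frac{(\Im c_k+\mu\Re c_k)^2}{\Re d_k}.
\]
The last numerator is at least $(1-\mu)(\Im c_k)^2-(\mu-\mu^2)(\Re c_k)^2$, and $(\Re c_k)^2/\Re d_k\le\Re Y_k$ by \eqref{load}.
\end{proof}

\begin{lemma}\label{lem:interp}
If $(w_j,u_j)_{j\le m}$ is admissible, then there is a $1$-Lipschitz map $C:E\to E$ with $Cw_j=u_j$, $C0=0$, and $\ip{Cw}{w}=0$ for all $w\in E$.
\end{lemma}
\begin{proof}
Let $w_{m+1}\in E$. For each strict $Z\in\mathcal C_{m+1}$, Lemmas~\ref{lem:elim} and~\ref{lem:test}(i) provide $u_{m+1}$ with $\mathcal Q_Z\ge0$. Since $\mathcal Q_Z$ is concave in $u_{m+1}$, Lemma~\ref{lem:feas} with $Z_0=I$ gives a single $u_{m+1}$ for which the enlarged family is admissible. We repeat this along a dense sequence in $E$. The cones $\mathcal C_n$ contain the Laplacian of each single edge and all diagonal matrices with nonnegative real part. Hence
\[
\|u_j-u_l\|\le\|w_j-w_l\|,\qquad\|u_j\|\le\|w_j\|,\qquad\ip{u_j}{w_j}=0
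\]
for all $j,l$. The map $w_j\mapsto u_j$ now extends by continuity.
\end{proof}

Let $H=(h_{kj})_{1\le j<k\le N+1}$ be an array of real coefficients. Given vectors $z,v_1,\dots,v_N$, put
\begin{equation}\label{wu}
w_k=\sum_{j<k}h_{kj}v_j-z,\qquad u_k=v_k+\mu z .
\end{equation}
Let $\varrho=\frac14e^{-2hN\mu/L}$. We denote by $\mathcal S(H)$ the set of Gram matrices of $(z,v_1,\dots,v_N)$ for which $\|z\|=1$, $(w_k,u_k)_{k\le N}$ is admissible, and $\|w_{N+1}\|^2\ge\varrho$. These conditions are linear in the Gram matrix. Thus $\mathcal S$ has convex values and a closed graph.

\begin{lemma}\label{lem:fixed}
For every $h>h_*$, there is $\mu_0>0$ such that $\mathcal S(H)\ne\varnothing$ for all $\mu\le\mu_0$, all $N$ and all $H$.
\end{lemma}
\begin{proof}
Suppose that $\mathcal S(H)=\varnothing$. We apply Lemma~\ref{lem:feas} to the function $\mathcal Q_Z+t(\|w_{N+1}\|^2-\varrho)$, where $(Z,t)\in\mathcal C_N\times\RR_+$ and the second variable is a Gram matrix with $\|z\|=1$. Since $\|w_k\|^2$ is at most a constant times $1+\sum_{j<k}\|u_j\|^2$, the boundedness assumption holds for the pair $(\operatorname{diag}(\eta,\dots,\eta^N),\eta^{N+1})$ with small $\eta>0$. After scaling, we obtain a strict $Z\in\mathcal C_N$ such that, for $z=1$ and all real numbers $v_1,\dots,v_N$,
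\begin{equation}\label{cert}
\mathcal Q_Z(\zeta)+\varrho^{-1}w_{N+1}^2<1 .
\end{equation}

Put $P_k=1+2\mu\Im Y_k$. If all $v_j=0$, then all $\zeta_j=-\kappa$, and \eqref{cert} gives $P_N>1/\varrho$. Next, fix $k$, and take $v_j=0$ for $j<k$ and $v_k=t$. Then $(\zeta_1,\dots,\zeta_k)=-(\kappa,\dots,\kappa,\kappa+\ii t)$. Because $w_j$ depends only on $v_1,\dots,v_{j-1}$, we can choose $v_{k+1},\dots,v_N$ in turn by Lemma~\ref{lem:test}(i). Lemma~\ref{lem:test}(ii) and \eqref{cert} then yield
\begin{equation}\label{cap}
(1-\mu)\Theta_k\le P_k\qquad(1\le k\le N).
\end{equation}
By Lemmas~\ref{lem:elim} and~\ref{lem:local}, $\gamma_k\le\Theta_k$. Hence $P_k-P_{k-1}=2\mu\gamma_k\le4\mu P_k$, so $0<P_k\le P_{k-1}/(1-4\mu)$ when $\mu<\frac14$.

Fix $n$ with $h_*+64/\sqrt n<h$. For $0\le a\le N-n$, \eqref{cap} shows that the loads of the steps $a+1,\dots,a+n$ are at most $(1-4\mu)^{-n-1}P_a$. Applying Theorem~\ref{thm:matrix} to $Z^{a+n}$ divided by this number, we get
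\[
P_{a+n}\le P_a\Bigl(1+\frac{2\mu(h_*n+64\sqrt n)}{(1-4\mu)^{n+1}}\Bigr)\le P_a\,e^{2hn\mu/L}
\]
for all $\mu\le\mu_0$, where $\mu_0$ depends only on $h$. We may also assume that $(1-4\mu_0)^{-n}\le4$. Since $P_0=1$, it follows that $P_N\le4e^{2hN\mu/L}=1/\varrho$, a contradiction.
\end{proof}

\subsection{Continuous algorithms}
An adaptive algorithm turns a Gram matrix into an array $H$, and $\mathcal S$ turns $H$ into a set of Gram matrices. A fixed point of the composition gives a hard instance.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a subspace $\HH_0\subset\HH$ of dimension $3^{N^2}+3N+2$, and let $\epsilon>0$. We define radii $r_1,\dots,r_N$ recursively. Let $\mathcal X_k$ be the compact set of positive semidefinite $k\times k$ matrices $\Gamma$ with $\Gamma_{jj}\le r_j^2$; the set $\mathcal X_0$ is a single point. A function on $\mathcal X_{k-1}$ is regarded as a function on $\mathcal X_k$ through the leading block. Along with the radii, we construct continuous functions $x_k,e_k,h_{kj}$ on $\mathcal X_{k-1}$ and $\tilde v_k,b_k$ on $\mathcal X_k$, as follows.
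\begin{enumerate}[(a)]
\item Set $x_k=\Phi_k(b_1,\dots,b_{k-1})$, with $x_1=0$. Write the projection of $x_k$ onto the span of $e_1,\dots,e_{k-1}$ as $\sum_{j<k}h_{kj}\tilde v_j$. If $k=N+1$, stop.
\item Using Lemma~\ref{lem:select}, choose a unit vector $e_k\in\HH_0$, orthogonal to $e_1,\dots,e_{k-1}$, with $|\ip{e_k}{x_j}|\le\epsilon$ for $j\le k$.
\item Set $r_k=1+\mu+\max_{\mathcal X_{k-1}}\sum_{j<k}|h_{kj}|r_j$.
\item For $\Gamma\in\mathcal X_k$, let $(\ell_{jl})$ be the lower triangular Cholesky factor of $\Gamma+\epsilon^2I$. Set $\tilde v_k=\sum_{l\le k}\ell_{kl}e_l$ and $b_k=\mu x_k+\tilde v_k$.
\end{enumerate}
The vectors $\tilde v_1,\dots,\tilde v_k$ have Gram matrix $\Gamma+\epsilon^2I$ and the same span as $e_1,\dots,e_k$. So the coefficients in (a) are well defined and continuous.

Let $\mathcal X$ be the compact convex set of Gram matrices of $(z,v_1,\dots,v_N)$ with $\|z\|=1$ and $\|v_k\|\le r_k$. Applied to the block of the $v_k$, the construction gives a continuous array $H(\Gamma)$ on $\mathcal X$. Admissibility implies $\|u_k\|\le\|w_k\|$, so $\mathcal S(H(\Gamma))\subset\mathcal X$ by \eqref{wu} and (c). By Lemmas~\ref{lem:fixed} and~\ref{lem:kak}, there is $\Gamma\in\mathcal S(H(\Gamma))$. From now on, all functions are evaluated at this $\Gamma$.

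Realize $\Gamma$ by vectors $z,v_1,\dots,v_N$ in $E=\RR^{N+1}$, and let $C:E\to E$ be given by Lemma~\ref{lem:interp}. Let $n_1,\dots,n_N$ be the standard basis of the second summand of $E'=E\oplus\RR^N$. The vectors $v_k+\epsilon n_k$ have the same Gram matrix as the $\tilde v_k$. We can therefore embed $E'$ isometrically in $\HH_0$ so that $\tilde v_k=v_k+\epsilon n_k$, and so that the orthogonal complement of the $\tilde v_k$ in $E'$ is orthogonal to $x_1,\dots,x_{N+1}$. By (b), the projection of $x_k$ onto $E'$ is within $\sqrt N\epsilon$ of $\sum_{j<k}h_{kj}\tilde v_j$. Projecting further onto $E$ gives
\[
\|\Pi x_k-z-w_k\|\le\sqrt N\epsilon\qquad(1\le k\le N+1).
\]
Hence the operator \eqref{hard} satisfies
\[
\|Bx_k-b_k\|\le(\sqrt N+1)\epsilon\quad(k\le N),\qquad\|x_{N+1}-z\|\ge\sqrt\varrho-\sqrt N\epsilon .
\]

Now let $\epsilon\to0$. The maps $x\mapsto C(\Pi x-z)$ are $1$-Lipschitz, vanish at $z$, take values in $\HH_0$, and depend only on the component of $x$ in $\HH_0$. By the Arzel\`a--Ascoli theorem, along a subsequence, $z$ converges to a unit vector $x^*$ and $B$ converges uniformly on bounded sets. The limit operator is $L$-Lipschitz, vanishes at $x^*$ and satisfies \eqref{qsm}. Since the maps $\Phi_k$ are continuous, induction on $k$ shows that $x_k$ and $b_k$ converge to the queries and answers of the algorithm on this operator. Its output is thus at distance at least $\sqrt\varrho$ from $x^*$.
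\end{proof}

\begin{corollary}\label{cor:sep}
Let $\HH$ be infinite-dimensional and let $\mu/L$ be sufficiently small. Consider problems \eqref{main} that satisfy \eqref{qsm}, with initial error at most $1$ and a budget of $N$ evaluations of $B$.
\begin{enumerate}[\rm(i)]
\item Every continuous deterministic algorithm has error at least $\frac12e^{-0.6006N\mu/L}$ on some problem.
\item Algorithm~\ref{alg} with the parameters {\rm(R)} reaches the error $e^{-0.601N\mu/L}$ with probability tending to $1$ as $N\to\infty$, uniformly over all problems.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:main}, whose instance has initial error $1$. For (ii), run $k=\lfloor N/1.0006\rfloor$ iterations, and stop if the budget is exhausted. The number of midpoint evaluations is binomial with mean $0.0005k$, so the budget suffices with probability tending to $1$. Since $0.6014/1.0006>0.601$, the claim follows from Theorem~\ref{thm:upper} and Markov's inequality.
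\end{proof}

\begin{remark}
For each outcome of its random choices, Algorithm~\ref{alg} is a continuous deterministic algorithm. Corollary~\ref{cor:sep} therefore shows that Theorem~\ref{thm:main} cannot be proved with one distribution of instances that is hard, with constant probability, for all such algorithms. Randomization helps because midpoints of average weight $\theta$ improve the exponent by an amount of order $\theta$, while a frequency of order $\theta^2$ suffices to control the variance. Random intermediate points have been used for other purposes in sampling \cite{ShenLee} and in nonsmooth nonconvex optimization \cite{Cutkosky}.
\end{remark}

\subsection{Arbitrary deterministic algorithms}
Without continuity, we use a resisting oracle in the sense of Nemirovsky and Yudin \cite{NY}, together with the one-step bound of Lemma~\ref{lem:local}.

\begin{theorem}\label{thm:all}
Let $0<\mu\le L/4$ and $\dim\HH\ge2N+2$. For every deterministic algorithm with $N$ evaluations, there is an $L$-Lipschitz operator $B$, with a zero $x^*\ne x_1$ satisfying \eqref{qsm}, such that
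\[
\|x_{N+1}-x^*\|^2\ge\Bigl(1-\frac{4\mu}{3(L-2\mu)}\Bigr)^N\|x_1-x^*\|^2 .
\]
\end{theorem}
\begin{proof}
In our normalization, put $\epsilon=\frac{4\mu}{3(1-\mu)}$ and $a_k=(1-\epsilon)^k$. When $x_k$ is produced, choose a unit vector $e_k$ orthogonal to $x_1,\dots,x_k$ and $e_1,\dots,e_{k-1}$. Let $\mathcal V_k$ be the span of $e_1,\dots,e_k$, let $\hat x_k$ be the projection of $x_k$ onto $\mathcal V_{k-1}$, and let $z_k=\sum_{j\le k}\sqrt{\epsilon a_{j-1}}\,e_j$. We answer $\mu x_k+v_k$, where $v_k\in\mathcal V_k$ is chosen so that
\begin{equation}\label{inv}
\mathcal Q_Z\bigl((\hat x_j-\ii v_j-\kappa z_k)_{j\le k}\bigr)\ge2\mu a_k\Im Y_k\qquad\forall Z\in\mathcal C_k .
\end{equation}
Assume that \eqref{inv} holds for $k-1$. Both sides are linear in $Z$, so by Lemma~\ref{lem:feas} with $Z_0=I$, it suffices to find $v_k$ for each strict $Z$ separately. Choose its component in $\mathcal V_{k-1}$ by Lemma~\ref{lem:test}(i), and its component along $e_k$ by Lemma~\ref{lem:test}(ii). The left side of \eqref{inv} is then at least
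\begin{multline*}
2\mu a_{k-1}\Im Y_{k-1}+\epsilon a_{k-1}\bigl((1-\mu)\Theta_k-2\mu\Im Y_k\bigr)\\
=2\mu a_k\Im Y_k+2\mu a_{k-1}\bigl(\tfrac23\Theta_k-\gamma_k\bigr).
\end{multline*}
The last term is nonnegative by Lemmas~\ref{lem:elim} and~\ref{lem:local}, so \eqref{inv} can be maintained.

Finally, let $E=\mathcal V_{N+1}$ and $z=z_N+\sqrt{a_N}\,e_{N+1}$, which is a unit vector. Replacing $z_N$ by $z$ adds $a_N\Re(\kappa^2Y_N)\ge-2\mu a_N\Im Y_N$ to the left side of \eqref{inv}. Hence $(\hat x_j-z,\,v_j+\mu z)_{j\le N}$ is admissible. By Lemma~\ref{lem:interp}, an operator \eqref{hard} agrees with all the answers. Since $e_{N+1}\perp x_{N+1}$, we have $\|x_{N+1}-z\|^2\ge a_N$.
\end{proof}

\section{Conclusion}
We determined the optimal exponent $2\varphi^{-5/2}$ of continuous deterministic algorithms for high-dimensional Lipschitz inclusions satisfying \eqref{qsm}, in the limit $\mu/L\to0$. Within this class, one weighted reflection with relaxation is already optimal, and longer memory, time-varying coefficients and adaptive parameters cannot improve the exponent. A randomized midpoint reflection does improve it. Three questions are not settled here. The first is whether a discontinuous deterministic algorithm can exceed $2\varphi^{-5/2}$; we have only excluded exponents above $2/3$. The second is the optimal exponent of randomized algorithms. The third is the optimal exponent when $B$ is strongly monotone between all pairs of points.

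\end{document}
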